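# The Holding Times of a Multilevel Markov Process for Gaussian Random Fields with Unbounded Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amit and Piccioni sample a conditioned Gaussian field with a Langevin process that acquires one Galerkin coordinate at a time. They assume that the interaction is bounded. We determine how far this can be relaxed, under two conditions on the basis which hold for sine bases. Let the interaction be nonnegative, with second derivative of growth order $p$. If $p\le2$, every schedule of holding times gives convergence. If $p>2$, we characterize the schedules, among those bounded away from zero, that give convergence for all such interactions. The critical holding time is triply exponential in the dimension. It is doubly exponential under a uniform spectral gap and exponential under a uniform logarithmic Sobolev inequality. Below each threshold we construct a smooth interaction for which the process escapes to infinity with probability as close to one as desired.

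## 1. Introduction.

The conditional law of a Gaussian field, given noisy nonlinear observations, has a density proportional to $e^{-Q}$ with respect to the prior. The functional $Q$ is called the interaction. Amit and Piccioni (1991) proposed to sample this law by running the Langevin diffusion of its $h$-dimensional Galerkin approximation for a time $\tau_h$, appending an independent Gaussian coordinate, and repeating. They proved that a sufficiently large constant $\tau_h$ gives convergence of the distributions and of the empirical averages. Their proof uses a spectral gap that is uniform in $h$, and the boundedness of $Q$ and its derivatives.

Boundedness excludes even linear sensors. One might expect polynomial growth to be harmless, since the prior has Gaussian tails, especially if the uniform spectral gap is retained. We show that this expectation is correct up to quartic growth and false beyond it.

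Suppose that $Q\ge0$ and $\|D^2Q(f)\|=O((1+\|f\|)^p)$. Our positive results assume that the sup norms of the basis functions are square summable, a condition which Amit and Piccioni do not need. Our examples assume that the coordinate functionals are continuous, with at most exponentially growing norms. Both conditions hold for sine bases.

For $p\le2$ the process converges whenever $\sum\tau_h=\infty$, and no spectral gap is needed (Theorem 1). This covers Gaussian noise and any finite set of sensors with bounded continuous second derivatives.

For $p>2$, put $r=p/2$ and suppose $\inf\tau_h>0$. The process converges for every interaction in one of the following classes if and only if the corresponding condition holds (Corollary 1).

| Assumption on the Galerkin approximations | Condition on the holding times |
|---|---|
| Uniform logarithmic Sobolev inequality | $(S_1)\quad\sum_h r^{-h}\tau_h=\infty$ |
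| Uniform spectral gap | $(S_2)\quad\sup_h r^{-h}\log(1+\tau_h)=\infty$ |
| None | $(S_3)\quad\sup_h r^{-h}\log\log(e+\tau_h)=\infty$ |

Thus, when only the growth of $Q$ is known, the critical dimension at time $t$ is $\log\log\log t/\log r$. Moreover there is a smooth interaction, with a uniform logarithmic Sobolev inequality, for which no constant holding time works.

The mechanism is the following. When the field has size $R$, a new coordinate can raise $Q$ by about $R^p$. This is the Gaussian energy of a field of size $R^r$. We construct interactions that convert the first kind of energy into the second at every level, so that $\log R$ grows like $r^h$. In the three classes, the time needed to come back from size $R$ is respectively a multiple of $\log R$, a power of $R$, and the exponential of a power of $R$.

The conditions $(S_i)$ play the role of Hajek's (1988) criterion for simulated annealing, although the temperature here is fixed. In fixed dimension, Chehab, Korba, Stromme and Vacher (2025) and Habring and Zach (2026) prove convergence of Langevin diffusions with moving targets, under Lipschitz and dissipativity conditions. The former also show that tempering can be exponentially slow and can create poor Poincaré constants. Bandeira, Maillard, Nickl and Wang (2023) obtain exponential lower bounds for homogeneous chains with Gaussian priors. Those lower bounds concern slow convergence. In our examples the process diverges, and it can do so while all the levels mix uniformly fast. Related samplers with increasing resolution are studied by Beskos, Jasra, Law, Marzouk and Zhou (2018), who reweight between levels, and by Block, Mroueh, Rakhlin and Ross (2020). We know of no earlier necessary condition on the holding times for unbounded interactions.

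Several of our tools are borrowed. Section 3 uses the identity of Jarzynski (1997) and Neal (2001), and a weak Poincaré inequality in the sense of Röckner and Wang (2001). Such inequalities were applied to annealing by Zitt (2008). Section 6 is a variant of the Lyapunov method of Bakry, Barthe, Cattiaux and Guillin (2008) and Cattiaux, Guillin, Wang and Wu (2009).

## 2. The field, the interaction and the process.

Let $\mathcal X$ be the space of continuous vector-valued functions on the closure of a bounded domain, with the sup norm $\|\cdot\|$. Let $X$ be a centered Gaussian field in $\mathcal X$, and let $\varphi_1,\varphi_2,\dots$ be an orthonormal basis of its Cameron–Martin space. Put $\varepsilon_j=\|\varphi_j\|$; this is a bounded sequence. The two conditions on the basis are as follows.

**(A)** $\sum_j\varepsilon_j^2<\infty$.

**(B)** There are $\ell_j\in\mathcal X^*$ and a constant $C$ such that $\ell_j(\varphi_k)=1_{\{j=k\}}$ and $\|\ell_j\|\le C^j$.

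For the covariance $(-\Delta)^{-m}$, where $\Delta$ is the Dirichlet Laplacian of a cube in $R^d$ and $m>d/2$, the sine basis has $\varepsilon_j=O(j^{-m/d})$ and $\|\ell_j\|=O(j^{m/d})$. Both conditions then hold. The Brownian bridge is the simplest case.

For $\xi\in R^h$ write $I\xi=\sum_{j\le h}\xi_j\varphi_j$. Let $\mu_h$ be the standard Gaussian measure on $R^h$. By the Itô–Nisio theorem we may realize $X$ as the almost sure limit of the partial sums $X_h$ of the series with independent standard Gaussian coefficients. Fernique's theorem and Jensen's inequality give a $c_0>0$ such that
$$\sup_h E\exp(c_0\|X_h\|^2)\le2 \tag{1}$$
[see Bogachev (1998)].

For $p\ge0$, let $\mathcal Q_p$ be the class of $C^2$ functions $Q:\mathcal X\to[0,\infty)$ such that, for some $C$,
$$\|D^2Q(f)\|\le C(1+\|f\|)^p. \tag{2}$$
Then $DQ$ and $Q$ have growth of order at most $p+1$ and $p+2$. Set
$$Q_h(\xi)=Q(I\xi),\qquad Z_h=\mu_h(e^{-Q_h}),\qquad \nu_h=Z_h^{-1}e^{-Q_h}\mu_h .$$
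Let $\nu$ be the probability measure with density proportional to $e^{-Q}$ with respect to the law of $X$. By dominated convergence, $Z_h$ has a positive limit and $\nu_h\circ I^{-1}$ converges weakly to $\nu$.

At level $h$ the process follows
$$dx_t=-\big(x_t+\nabla Q_h(x_t)\big)\,dt+\sqrt2\,d(W^1_t,\dots,W^h_t), \tag{3}$$
where the $W^j$ are independent Brownian motions. This diffusion is symmetric with respect to the finite measure $\nu_h$, and therefore does not explode. Its semigroup is denoted by $T^{(h)}_t$.

A *schedule* is a sequence $\tau_h>0$ with $\sum\tau_h=\infty$. Put $t_1=0$ and $t_{h+1}=t_h+\tau_h$, and let $h_t=h$ on $[t_h,t_{h+1})$. The *multilevel process* follows (3) on this interval, with
$$x_0=\omega_1,\qquad x_{t_h}=(x_{t_h-},\omega_h).$$
The $\omega_h$ are independent standard Gaussian variables, independent of the $W^j$. We call the process *consistent* if the following two statements hold.

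(a) The total variation distance between the law of $x_t$ and $\nu_{h_t}$ tends to zero. In particular $Ix_t$ converges in distribution to $\nu$.

(b) For every bounded measurable $F$ that is continuous $\nu$-almost everywhere, $t^{-1}\int_0^tF(Ix_u)\,du\to\nu(F)$ in mean square.

Distances between measures always refer to the total variation norm. We write the Poincaré and logarithmic Sobolev inequalities for a probability measure $\pi$ as
$$\text{(P)}\quad \operatorname{Var}_\pi g\le C_*\,\pi(|\nabla g|^2),\qquad\qquad \text{(LS)}\quad \operatorname{Ent}_\pi g^2\le C_*\,\pi(|\nabla g|^2).$$
Let $\mathcal Q_p^1$, respectively $\mathcal Q_p^2$, consist of those $Q\in\mathcal Q_p$ for which all the $\nu_h$ satisfy (LS), respectively (P), with a common constant. Put $\mathcal Q_p^3=\mathcal Q_p$.

The following facts are known [see Bakry, Gentil and Ledoux (2014), Chapters 4 and 5]. Part (b) is due to Holley and Stroock, and part (c) to Rothaus.

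**Proposition 1.** *(a) A standard Gaussian measure conditioned on a convex set of positive measure satisfies (P) with constant 1 and (LS) with constant 2.*

*(b) Multiplying a measure by $e^{-\Phi}$ and normalizing multiplies either constant by at most $e^{\sup\Phi-\inf\Phi}$.*

*(c) If (P) holds with constant $C_*$ and $\operatorname{Ent}_\pi g^2\le C\pi(|\nabla g|^2+g^2)$ for all $g$, then (LS) holds with constant $C+(C+2)C_*$.*

*(d) Relative entropy with respect to $\nu_h$ does not increase along (3). Under (LS) it decays at least like $e^{-4t/C_*}$. Under (P), variances decay at least like $e^{-2t/C_*}$.*

## 3. The process near equilibrium.

In this section and the next, $Q\in\mathcal Q_p$ and (A) is assumed. Constants $C$ may depend on $Q$ and on the basis, but not on the level or the schedule.

Let $\omega$ be standard Gaussian and put $w=Q(f+\omega\varphi_j)-Q(f)$. Apply Taylor's formula to $Q$ and to $e^{-Q}$. The linear terms have mean zero, so
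$$|Ew|\le C\varepsilon_j^2(1+\|f\|)^p, \tag{4}$$
$$Ew^2+\big|Ee^{-Q(f+\omega\varphi_j)}-e^{-Q(f)}\big|\le C\varepsilon_j^2(1+\|f\|)^{2p+2}. \tag{5}$$

**Lemma 1.** *For all $h$, all $R\ge1$ and all bounded $g$ of finite energy,*
$$\operatorname{Var}_{\nu_h}g\le e^{CR^{p+2}}\nu_h(|\nabla g|^2)+Ce^{-c_0R^2}\|g\|_\infty^2 .$$

*Proof.* Subtract from $g$ its Gaussian average over the convex set $\{\|I\xi\|\le R\}$. On this set $0\le Q_h\le CR^{p+2}$, so Proposition 1(a) bounds its contribution to $\nu_h(g^2)$ by the first term. By (1), the complement has $\nu_h$-measure at most $Ce^{-c_0R^2}$. □

Differentiating the variance along the semigroup, we obtain, for bounded $g$,
$$\operatorname{Var}_{\nu_h}T_t^{(h)}g\le\|g\|_\infty^2\Big(\exp\big(-2te^{-CR^{p+2}}\big)+Ce^{-c_0R^2}\Big). \tag{6}$$

Let $E_u$ refer to the multilevel process started at time $u$ with law $\nu_{h_u}$. Define
$$\Delta(k,T)=\sup\big|E_u[g(x_u)f(x_t)]-\nu_{h_u}(g)\,\nu_{h_t}(f)\big|,$$
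where the supremum is over $h_u\ge k$, $t\ge u+T$ and $|f|,|g|\le1$.

**Lemma 2.** *For every schedule, $\Delta(k,T)\to0$ as $k,T\to\infty$.*

*Proof.* Write $k=h_u$, $h=h_t$ and $\sigma_k^2=\sum_{j>k}\varepsilon_j^2$. Let
$$w_j=Q_j(x_{t_j})-Q_{j-1}(x_{t_j-}),\qquad S_h=\sum_{k<j\le h}w_j .$$
Starting from $g_u=g$, let $g_t$ evolve by $T^{(j)}$ during level $j$. At each change of level, regard it as a function of one more variable. The symmetry of the semigroups gives, by induction on the level,
$$E_u\big[g(x_u)e^{-S_h}f(x_t)\big]=Z_k^{-1}\int g_t\,f\,e^{-Q_h}\,d\mu_h . \tag{7}$$
This also holds at $t=t_{h+1}-$.

We first show that the weight in (7) is close to one. Let $G_j$ be the event that $|S_k|,\dots,|S_j|\le1$. By (1) and (7) with $g=1$,
$$E_u\big[1_{G_j}(1+\|Ix_{t_{j+1}-}\|)^{2p+2}\big]\le C .$$
Consider the stopped sum $\tilde S_h=\sum_{k<j\le h}1_{G_{j-1}}w_j$. By (4) and (5), its martingale part has variance at most $C\sigma_k^2$, and its compensator has $L^1$ norm at most $C\sigma_k^2$. Either $\tilde S_h=S_h$ or $|\tilde S_h|>1$. Hence
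$$E_u\min(1,|S_h|)\le E_u|\tilde S_h|\le C\sigma_k .$$
The variable $D=e^{-S_h}Z_k/Z_h$ has mean one, so
$$E_u|1-D|=2E_u(1-D)^+\le C\sigma_k+2|\log(Z_k/Z_h)|. \tag{8}$$
This tends to zero as $k\to\infty$, uniformly in $h\ge k$. Together with (7), it settles the case of constant $g$.

It remains to treat $\nu_k(g)=0$ and $|g|\le2$. Put $M_n(t)=\int g_t^ne^{-Q_h}d\mu_h$ for $n=1,2$. At time $t_j$ the function $g_t$ does not depend on $\xi_j$. By (5), the jumps of $M_1$ and $M_2$ at that time are therefore at most $C\varepsilon_j^2$ in absolute value. Between jumps $M_1$ is constant, so $|M_1|\le C\sigma_k^2$. Also, between jumps, Lemma 1 gives
$$M_2'\le-2e^{-CR^{p+2}}\big(M_2-M_1^2/Z_h-Ce^{-c_0R^2}\big).$$
Consequently
$$M_2(t)\le4\exp\big(-2(t-u)e^{-CR^{p+2}}\big)+Ce^{-c_0R^2}+C\sigma_k^2 .$$
By (7),
$$|E_u[g(x_u)f(x_t)]|\le2E_u|1-D|+CM_2(t)^{1/2}.$$
Let $k,T\to\infty$ and then $R\to\infty$. □

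**Lemma 3.** *Suppose that for each $\eta>0$ there are a constant $K$ and arbitrarily large times $u$ at which the law of $x_u$ is within $\eta$ of a measure $g\nu_{h_u}$ with $0\le g\le K$. Then the process is consistent.*

*Proof.* For such $u$ and for $t\ge u$, the law of $x_t$ is within $2\eta+K\Delta(h_u,t-u)$ of $\nu_{h_t}$. Lemma 2 gives (a).

For (b), assume $\nu(F)=0$, so that $\nu_h(F\circ I)\to0$. By (a) and Lemma 2, $E[F(Ix_u)F(Ix_t)]\to0$ as $u$ and $t-u$ tend to infinity. Integrating over $u$ and $t$ gives (b). □

We shall verify the hypothesis by means of the relative entropy $\operatorname{KL}$. If $\pi=g\nu_h$, then $\pi(\log^+g)\le\operatorname{KL}(\pi|\nu_h)+1$. Discarding the set where $g$ is large, we see that
$$\operatorname{KL}(\pi|\nu_h)\le L\ \Longrightarrow\ \pi\text{ is within }\eta\text{ of some }\tilde g\nu_h\text{ with }0\le\tilde g\le e^{(L+1)/\eta}. \tag{9}$$

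## 4. Sufficient holding times.

For a probability measure $\pi$ on $R^h$ define the free energy
$$\mathcal F_h(\pi)=1+\operatorname{KL}(\pi|\mu_h)+\pi(Q_h)=1+\operatorname{KL}(\pi|\nu_h)-\log Z_h .$$
It does not increase during level $h$. Appending a Gaussian coordinate does not change the entropy relative to the Gaussian measure, so (4) gives
$$\mathcal F_{h+1}(\pi\otimes\mu_1)\le\mathcal F_h(\pi)+C\varepsilon_{h+1}^2\,\pi\big((1+\|I\xi\|)^p\big). \tag{10}$$
The entropy inequality $\pi(\Phi)\le\operatorname{KL}(\pi|\mu_h)+\log\mu_h(e^\Phi)$ and (1) give
$$\pi(\|I\xi\|^2)\le C\mathcal F_h(\pi). \tag{11}$$

**Theorem 1.** *Assume (A). If $Q\in\mathcal Q_p$ with $p\le2$, the process is consistent for every schedule.*

*Proof.* The initial free energy is finite. By (10) and (11), passing to level $h$ multiplies it by at most $1+C\varepsilon_h^2$. By (A) it remains bounded. Now apply (9) and Lemma 3. □

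**Theorem 2.** *Assume (A), and let $p>2$, $r=p/2$ and $i\in\{1,2,3\}$. If $Q\in\mathcal Q_p^i$ and the schedule satisfies $(S_i)$, the process is consistent.*

*Proof.* Fix $\eta\in(0,1)$. We modify the evolution of the laws. At the end of level $h$, condition the current law $\pi$ on the event
$$\|I\xi\|^2\le C2^h\eta^{-1}\mathcal F_h(\pi).$$
By (11), its complement has probability at most $2^{-h}\eta$. The modified laws therefore stay within $2\eta$ of the true ones. Conditioning on an event of probability at least $1/2$ multiplies $\mathcal F_h$ by at most 3, because $Q_h\ge0$ and $z\log z\ge-1/e$.

Let $F_h$ and $F_h'$ be the free energies of the modified law at $t_h$ and at $t_h+\tau_h/2$. By (10),
$$1\le F_h'\le F_h,\qquad F_{h+1}\le C\big(2^h\eta^{-1}F_h'\big)^r. \tag{12}$$

Suppose $i=1$. By Proposition 1(d), $F_h'\le C_1+e^{-c\tau_h}F_h$ for some positive constants $C_1$ and $c$. If $F_h'>2C_1$ for all large $h$, then $F_h'\le2e^{-c\tau_h}F_h$ for these $h$, and (12) yields
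$$r^{-h-1}\log F_{h+1}\le r^{-h}\log F_h-c\,r^{-h}\tau_h+O(hr^{-h}).$$
Under $(S_1)$ this contradicts $F_h\ge1$. So $F_h'\le2C_1$ infinitely often, and we conclude by (9) and Lemma 3.

In the other two cases we use only the bound $\log F_h=O(r^h)$, which follows from (12). By (9), the law of $x_{t_h}$ is within $3\eta$ of a measure $g\nu_h$ with $0\le g\le e^{L_h}$. Here $L_h=\exp(Kr^h)$, and $K>0$ depends on $\eta$. We claim that the variance of $T^{(h)}_{\tau_h/2}g$ tends to zero along a subsequence.

If $i=2$, this variance is at most $\exp(2L_h-\tau_h/C_*)$, and the claim follows from $(S_2)$. If $i=3$, take $R^2=3L_h/c_0$ in (6). It then suffices that
$$\tau_h\ge3L_h\exp(CL_h^{r+1})$$
infinitely often, which follows from $(S_3)$.

Along the subsequence, the law of $x_{t_h+\tau_h/2}$ is eventually within $7\eta$ of $\nu_h$. Lemma 3 applies. □

## 5. A family of interactions.

From now on we assume (B), and we fix $p>2$, $r=p/2$ and $i\in\{1,2,3\}$. We also fix a schedule with $\inf\tau_h>0$ that violates $(S_i)$. The construction has one large parameter $\lambda$. Constants $C$ may depend on $p$, the basis and the schedule, but not on $\lambda$ or the levels.

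The first coordinate $s=\xi_1$ will be driven to infinity. The $j$th term of the interaction depends on $s$ and on $v=\xi_j$. It vanishes when $v=0$, and so is absent before level $j$. When $|v|\ge\delta_j$, it is a steep slope that carries $s$ from $a_j$ to $b_j$. The ends of the slope are shaped so as to preserve (LS).

**The scales.** Let $k_j=\lceil4\tau_j\rceil$ if $i=1$, and $k_j=1$ otherwise. In each case $\sum k_jr^{-j}<\infty$. Define
$$\delta_j=\lambda^{-j},\qquad b_1=e^\lambda,\qquad a_{j+1}=2^{-k_j-1}b_j,\qquad b_j=\delta_j^6\,2^{-k_j}a_j^r\quad(j\ge2).$$
Then
$$\log b_j=r\log b_{j-1}-6j\log\lambda-(k_j+rk_{j-1}+r)\log2 .$$
Dividing by $r^{j-1}$ and summing, we get
$$r^{j-1}(\lambda-C\log\lambda)\le\log b_j\le r^{j-1}\lambda. \tag{13}$$
Thus $\delta_j^{-1}=b_j^{o(1)}$, $a_{j+1}=b_j^{1-o(1)}$ and $b_{j+1}=b_j^{r-o(1)}$ as $\lambda\to\infty$, uniformly in $j$. For large $\lambda$ and all $j$ we therefore have
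$$a_{j+1}\ge4\sqrt{b_j},\qquad a_{j+2}\ge16b_j,\qquad\|\ell_j\|\le\delta_j^{-1},\qquad\log b_j\le\delta_j^{-1}. \tag{14}$$
For $j\ge2$, let $J_j$ be the smallest interval with integer endpoints containing $[a_j/4,2b_j]$. By (14), no point belongs to more than two of these intervals.

**The slopes.** Fix $j\ge2$. We omit this index where possible. Choose smooth functions $\theta$ and $\kappa$ of $s$, with values in $[0,1]$, first derivatives $O(s^{-1})$ and second derivatives $O(s^{-2})$, as follows.

- $\theta$ is nonincreasing, equals 1 for $s\le a_j/2$, and vanishes for $s\ge a_j$.
- $\kappa$ vanishes outside $[a_j/4,2b_j]$, equals 1 on $[a_j/2,b_j]$, and is monotone on each of the two remaining intervals.

Put $\bar B=\delta_j^6a_j^p$ and $N=\log(1+\bar B)$, so that $1\le N\le C\delta_j^{-1}$. On $J_j$ define
$$\alpha=\frac{N\kappa}{1+N(1-\kappa)},\qquad B=e^\alpha-1,\qquad\beta=(1+\alpha)^2,\qquad A=\frac{\delta_j^{-3}b_j^3}{a_{j+1}+s}.$$
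Then $0\le B\le\bar B$, with $B=\bar B$ on $[a_j/2,b_j]$. Also $A\ge\delta_j^{-3}b_j^2/3$. Since $d\alpha/d\kappa=N\beta/(1+N)$, we have on $J_j$
$$s|B'|\le C\beta(1+B),\qquad s^2|B''|\le C\beta^2(1+B),\qquad\beta\le\min\{2(1+B),\,C\log^2s\}. \tag{15}$$

Let $\chi$ be a smooth concave function on $[0,\infty)$ with $\chi(z)=z$ for $z\le1/2$ and $\chi(z)=1$ for $z\ge2$. The function $\psi(z)=\chi(z)-z\chi'(z)$ is nondecreasing. It vanishes for $z\le1/2$ and equals 1 for $z\ge2$. With $y=B(s)v^2$, define
$$q_j(s,v)=\theta y+(1-\theta)A\,\chi(y/A)$$
for $s\in J_j$, and $q_j=0$ otherwise. This function is smooth, and $0\le q_j\le y$.

Introduce the coefficients
$$\rho=\theta+(1-\theta)\chi'(y/A),\qquad\zeta=(1-\theta)\psi(y/A),$$
both of which lie in $[0,1]$. A direct computation gives
$$q_j=\rho y+\zeta A,\qquad\partial_vq_j=2\rho Bv,\qquad\partial_sq_j=\theta'\big(y-A\chi(y/A)\big)+\zeta A'+\rho B'v^2. \tag{16}$$
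Concavity gives $\chi'+\psi\ge\chi(1)\ge1/2$. Moreover each of the three terms of $\partial_sq_j$ is nonpositive for $s\ge a_j/2$. Hence
$$\rho+\zeta\ge\tfrac12,\qquad\qquad\partial_sq_j\le0\quad\text{for }s\notin[a_j/4,a_j/2). \tag{17}$$

**The resting intervals.** Choose a smooth $w\ge0$, supported in $[1/4,2]$, such that $w'(z)\ge-z$ for $z>0$, with equality on $[1/2,1]$. Put
$$U_1(s)=\sum_{j\ge1}\gamma_jb_j^2\,w(s/b_j),\qquad U(s)=\tfrac12s^2+U_1(s),$$
where $\gamma_j$ equals $0$, $1-b_j^{-1/2}$ or $2$ according as $i=1$, $2$ or $3$. The summands have disjoint supports, so $|U''|\le C$ and $|U'(s)|\le C|s|$. Furthermore
$$U'(s)\ge(1-\gamma_j)s\ \text{ on }[b_j/4,2b_j],\quad\text{with equality on }[b_j/2,b_j]. \tag{18}$$

To start the motion, take a smooth nonincreasing $U_0\ge0$ whose derivative has compact support and equals $-\delta_1^{-3}b_1$ on $[-b_1,b_1]$. The interaction is
$$Q(f)=U_0(\ell_1f)+U_1(\ell_1f)+\sum_{j\ge2}q_j(\ell_1f,\ell_jf). \tag{19}$$
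Since $q_j(s,0)=0$, only the $q_j$ with $j\le h$ enter $Q_h$.

**Lemma 4.** *The interaction (19) is $C^\infty$ and belongs to $\mathcal Q_p$.*

*Proof.* Only finitely many terms are nonzero on a bounded set, so $Q$ is smooth. The functions $U_0''$ and $U_1''$ are bounded. Where $B>0$, we have $|v\partial_v\rho|\le C$ and
$$|\partial_s\rho|\le C\big(s^{-1}+|B'|/B\big),\qquad A|\partial_s\zeta|\le Cy\big(s^{-1}+|B'|/B\big).$$
Differentiating (16), and using $A\psi(y/A)\le y$, we get
$$|\partial_v^2q_j|\le CB,\qquad|\partial_s\partial_vq_j|\le C\Big(\frac Bs+|B'|\Big)|v|,\qquad|\partial_s^2q_j|\le C\Big(\frac B{s^2}+\frac{B'^2}B+|B''|\Big)v^2 .$$
A nonnegative $C^2$ function on the line satisfies $B'^2\le2B\sup|B''|$. By (15), $\sup|B''|\le C\bar B\delta_j^{-4}a_j^{-2}$. It follows that
$$|\partial_s^n\partial_v^{2-n}q_j|\le C\bar B\big(\delta_j^{-2}|v|/a_j\big)^n,\qquad n=0,1,2,$$
and by continuity this holds everywhere.

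Now take $s=\ell_1f\in J_j$ and $v=\ell_jf$. Then $\|f\|\ge a_j/C$ and $|v|\le\delta_j^{-1}\|f\|$. The second derivative of the $j$th term of (19) therefore has norm at most
$$C\bar B\,\delta_j^{-6}\|f\|^2a_j^{-2}=Ca_j^{p-2}\|f\|^2\le C\|f\|^p .$$
At most two of these terms contribute at any $f$. □

## 6. The finite-dimensional inequalities.

We show here that $Q\in\mathcal Q_p^i$. Only $i=1,2$ need proof. By Proposition 1(b) we may omit the bounded term $U_0$, and we do so throughout this section. Then $\nu_h$ has density proportional to $e^{-H}$, where
$$H=U(s)+\sum_{j=2}^h\big(\tfrac12\xi_j^2+q_j(s,\xi_j)\big).$$
For $s\in J_j$ and $v=\xi_j$ define
$$\Gamma_j=(1+\beta\rho)(1+2\rho B)v^2,\qquad\Lambda_j=-(a_{j+1}+s)\,\zeta\,\partial_sq_j,$$
and let both vanish for $s\notin J_j$. Let $\Gamma$ and $\Lambda$ be their sums over $2\le j\le h$. Since $\zeta=0$ for $s\le a_j/2$, the signs in (16) give
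$$\Lambda_j\ge\zeta^2A,\qquad\Lambda_j\ge\zeta s|\partial_sq_j| .$$

**Lemma 5.** $\ q_j+|s\,\partial_sq_j|\le C(\Gamma_j+\Lambda_j)$.

*Proof.* If $\zeta\ge1/4$, then $q_j=\rho y+\zeta A\le\Gamma_j+4\Lambda_j$ and $s|\partial_sq_j|\le4\Lambda_j$.

Otherwise $\rho\ge1/4$ by (17), and so $\Gamma_j\ge\beta(1+B)v^2/8$. Since $\zeta A\le q_j\le y$ and $s|A'|\le A$, formulas (15) and (16) bound the left side by $C\beta(1+B)v^2$. □

For $g\in C_0^\infty(R^h)$ write $\langle\Phi\rangle=\nu_h(\Phi g^2)$ and $\mathcal E=\nu_h(|\nabla g|^2)$. Put $Y_0(s)=s$ if $i=1$, and $Y_0(s)=s(1+s^2)^{-1/4}$ if $i=2$.

**Lemma 6.** *For large $\lambda$,*
$$\langle Y_0^2+\Gamma+\Lambda\rangle\le C\big(\mathcal E+\langle1\rangle\big). \tag{20}$$

*Proof.* Let $\partial$ be a coordinate derivative and let $Y$ be $C^1$ in that coordinate. Integration by parts gives
$$\langle Y\partial H\rangle=\langle\partial Y\rangle+2\nu_h(Yg\,\partial g)\le\big\langle\partial Y+\tfrac14Y^2\big\rangle+4\nu_h\big(1_{\{Y\ne0\}}(\partial g)^2\big). \tag{21}$$
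We apply this three times. Write $L(s)=\log^2(2+|s|)$.

First take $\partial=\partial_v$, where $v=\xi_j$, and $Y=(1+\beta\rho)v\,1_{J_j}(s)$. Then $Y\partial H=\Gamma_j$. Concavity of $\chi$ gives $v\partial_v\rho\le0$, so $\partial Y\le2\beta1_{J_j}$. The bound $\beta\le2(1+B)$ gives $Y^2\le3\Gamma_j$. Summing (21) over $j$, we obtain
$$\langle\Gamma\rangle\le C\big(\mathcal E+\langle L\rangle\big). \tag{22}$$

Next take $\partial=\partial_s$ and $Y=-(a_{j+1}+s)\zeta$, extended by zero outside $J_j$. This is a smooth function, and
$$Y\partial H=\Lambda_j-|Y|U'-|Y|\sum_{j'\ne j}\partial_sq_{j'} .$$
There are three kinds of error terms in (21).

1. Where $Y\ne0$ we have $y>A/2$, and hence $q_j\ge A/2$. At these points $|YU'|+Y^2\le Cb_j^2\le C\delta_j^3q_j$.

2. Where $Y\neq0$ we have $a_j/2<s<2b_j$. By (14) and (17), $\partial_sq_{j'}$ can be positive there only if $j'=j+1$ and $a_{j+1}/4\le s\le a_{j+1}/2$. In that case $|Y|\le5s$, $\rho_{j+1}=1$ and $q_{j+1}=B_{j+1}\xi_{j+1}^2$. By (15), $|Y|\,\partial_sq_{j+1}\le C\Gamma_{j+1}$.

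3. The functions $(a_{j+1}+s)(1-\theta)$, $1/A$ and $\psi$ are nondecreasing, so
$$\partial_sY\le(a_{j+1}+s)\,\psi'(y/A)\,(-B')^+v^2/A .$$
The right side vanishes unless $b_j\le s\le 2b_j$ and $y\le2A$. There it is at most $C\beta(1+B)v^2/A\le C(\Gamma_j+\beta)$.

Sum over $j$, using Lemma 5 and the bounded overlap of the $J_j$. This gives
$$\langle\Lambda\rangle\le C\lambda^{-6}\langle\Lambda\rangle+C\big(\langle\Gamma\rangle+\mathcal E+\langle L\rangle\big).$$
For large $\lambda$, the bound (22) therefore holds for $\Lambda$ as well.

Finally take $\partial=\partial_s$ and $Y=Y_0$. We have $Y_0'\le1$, $|Y_0|\le|s|$ and $Y_0U'\ge Y_0^2/2$. The last inequality is clear where $U'(s)=s$. For $i=2$ and $s\in[b_j/4,2b_j]$, it holds because (18) gives $U'\ge\sqrt s/2$. From (21), Lemma 5 and the two preceding estimates,
$$\langle Y_0^2+\Gamma+\Lambda\rangle\le C\big(\mathcal E+\langle L\rangle\big).$$
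Since $L=o(Y_0^2)$ as $|s|\to\infty$, this implies (20). □

**Theorem 3.** *For large $\lambda$, the interaction (19) belongs to $\mathcal Q_p^i$.*

*Proof.* By a cutoff argument, (20) remains valid when a constant is added to $g$. Choose $R$, independent of $\lambda$, such that $Y_0^2$ exceeds twice the constant in (20) for $|s|>R$. Then
$$\langle1\rangle\le\mathcal E+2\langle1_{\{|s|\le R\}}\rangle .$$
For large $\lambda$, $Q_h$ vanishes on the slab $|s|\le R$. Subtract from $g$ its average over the slab and apply Proposition 1(a). We get $\operatorname{Var}_{\nu_h}g\le3\mathcal E$. This proves (P) for $i=1,2$.

Now let $i=1$, so that $Q_h=\sum q_j$. When $s$ lies between two consecutive integers, $Q_h$ depends only on the vector $\bar\xi$ formed by $s$ and the $\xi_j$ with $s\in J_j$. This vector has at most three entries. By (15) and (16),
$$|\nabla Q_h|\le C(1+|\bar\xi|)^{p+1}.$$
Divide each unit lattice cube in the variables $\bar\xi$ into equal cubes with side comparable to $(1+|\bar\xi|)^{-p-1}$, and leave the other coordinates free. Up to a null set, this partitions $R^h$ into convex cells $K$ on which $Q_h$ has oscillation at most $C$.

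By Proposition 1(a) and (b), the measures $\nu_h(\cdot\,|K)$ satisfy (LS) with a common constant. Also, at every point of $K$,
$$-\log\nu_h(K)\le C(1+|\bar\xi|^2)+Q_h\le C(1+s^2+\Gamma+\Lambda).$$
Normalize $g$ so that $\langle1\rangle=1$. Summing the inequalities on the cells and using (20), we find
$$\operatorname{Ent}_{\nu_h}g^2\le C\mathcal E+\sum_K\langle1_K\rangle\log\frac{\langle1_K\rangle}{\nu_h(K)}\le C\mathcal E+C\langle1+s^2+\Gamma+\Lambda\rangle\le C(\mathcal E+1).$$
Proposition 1(c) gives (LS) with a constant independent of $h$. □

## 7. Escape of the multilevel process.

We can now prove the main result.

**Theorem 4.** *Assume (B). Let $p>2$, $i\in\{1,2,3\}$ and $\eta>0$. Suppose that the schedule satisfies $\inf\tau_h>0$ and violates $(S_i)$. Then there is a $C^\infty$ interaction $Q\in\mathcal Q_p^i$ with the following properties.*

*(a) With probability at least $1-\eta$, $\|Ix_t\|\to\infty$ as $t\to\infty$.*

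*(b) For every schedule $(\tau_h')$ such that $\inf\tau_h'>0$ and $\tau_h'\le\tau_h$ for all large $h$, $\|Ix_t\|\to\infty$ with positive probability.*

*Proof.* (a) Take the interaction (19). Put $d_h=10\delta_h^3$, which is less than $\tau_h$ for large $\lambda$. Let $G_h$ be the event on which the following hold.

1. $3\delta_h\le|\omega_h|\le b_h/2$.
2. For $t_h\le t\le t_h+d_h$, we have $\sqrt2\,|W_t^1-W_{t_h}^1|\le1$ and $\sqrt2\,\big|\int_{t_h}^te^{u-t_h}dW_u^h\big|\le\delta_h$.
3. For $u,t\in[t_h,t_{h+1}]$ with $|t-u|\le1$, we have $\sqrt2\,|W_t^1-W_u^1|\le\sqrt{b_h}$.

Doob's inequality and the reflection principle give
$$P(G_h^c)\le C\delta_h+C(1+\tau_h)e^{-b_h/C}.$$
In all three cases $\log\log(e+\tau_h)\le Cr^h$. By (13), for large $\lambda$ we have $1+\tau_h\le\exp(b_h^{1/4})$ for all $h$. When $i=2$, we similarly have $\tau_h\le b_h^{1/4}$. Thus $\sum_hP(G_h^c)<\min(\eta,1)$ for large $\lambda$.

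Let $s_t$ be the first coordinate of $x_t$; it is continuous in $t$. We show by induction that, on $\bigcap G_h$,
$$s_{t_h}\ge2a_h\quad\text{and}\quad s_t\ge a_h\ \text{ for }t_h\le t\le t_{h+1},\qquad h\ge2. \tag{23}$$
This proves (a), because $\|Ix_t\|\ge s_t/\|\ell_1\|$.

*The coordinate $s$ reaches $b_h$.* Let $h\ge2$ and suppose that $2a_h\le s_{t_h}<b_h$. Let $v_t$ be the $h$th coordinate. In the region where $a_h\le s\le b_h$ and $|v|\ge\delta_h$, we have $\theta_h=0$ and
$$2A_h\le2^{k_h+2}\delta_h^{-3}b_h^2\le2\delta_h^9a_h^p\le B_hv^2 .$$
By (16), $\partial_vq_h=0$ and $\partial_sq_h=A_h'$ there.

While the process is in this region, $v_t$ is therefore an Ornstein–Uhlenbeck process. By (17) and $U_0'\le0$, the drift of $s_t$ is at least
$$-A_h'-U'\ge\tfrac14\delta_h^{-3}b_h-Cb_h\ge\tfrac15\delta_h^{-3}b_h .$$
Up to the earlier of $t_h+d_h$ and the exit time from the region, properties 1 and 2 give
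$$|v_t|\ge2e^{-d_h}\delta_h>\delta_h,\qquad s_t\ge2a_h-1+\tfrac15\delta_h^{-3}b_h(t-t_h).$$
So the exit occurs before $t_h+d_h$, and it occurs at $s=b_h$.

For $h=1$ the same argument applies on $[-b_1,b_1]$, with $U_0$ in place of $A_h$ and no condition on $v$. If $s_{t_h}\ge b_h$, there is nothing to prove.

*The coordinate $s$ does not fall back to $2a_{h+1}$.* Let $h\ge1$. By (17), during level $h$ the drift of $s_t$ is at least $-U'(s_t)$ whenever $s_t\ge2a_{h+1}=2^{-k_h}b_h$.

To go from $b_h$ to $2a_{h+1}$, the path must cross downward the $k_h$ intervals $[c/2,c]$, where $c=b_h,b_h/2,\dots,4a_{h+1}$. Consider one such crossing, during which the path stays in the interval, and let $T$ be its duration. Property 3 gives
$$\frac c2\le T\max_{[c/2,c]}U'+(T+1)\sqrt{b_h}. \tag{24}$$

If $i=1$, the maximum is $c$, and $c\ge16\sqrt{b_h}$ by (14). Hence $T\ge1/3$, and the $k_h$ crossings take longer than $\tau_h$.

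If $i=2$, then $c=b_h$ and the maximum is $\sqrt{b_h}$ by (18). Hence $T\ge\frac14\sqrt{b_h}-\frac12>\tau_h$.

If $i=3$, then $c=b_h$ and the maximum is $-b_h/2$, so (24) is impossible.

In every case $s_t$ stays above $2a_{h+1}$ until time $t_{h+1}$. This proves (23).

(b) Choose $h_0\ge2$ such that $d_h<\tau_h'\le\tau_h$ for all $h\ge h_0$. The diffusion (3) has transition laws of full support, so with positive probability $s\ge2a_{h_0}$ when level $h_0$ begins. Define the events $G_h$, $h\ge h_0$, for the new schedule. They are independent of the earlier levels and satisfy the same probability bounds. The induction can therefore be started at $h_0$. □

Escape with positive probability rules out convergence in distribution of $Ix_t$. It also rules out convergence of the empirical averages to $\nu(F)$, as one sees by taking $F(f)=e^{-\|f\|}$. Combining Theorems 2 and 4, we obtain the characterization announced in the Introduction.

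**Corollary 1.** *Assume (A) and (B). Let $p>2$, $i\in\{1,2,3\}$ and $\inf\tau_h>0$. The multilevel process is consistent for every $Q\in\mathcal Q_p^i$ if and only if $(S_i)$ holds.*

Applying Theorem 4(b) with $i=1$ and $\tau_h=h$ gives the following.

**Corollary 2.** *Assume (B), and let $p>2$. There is a $C^\infty$ interaction in $\mathcal Q_p$ whose Galerkin approximations satisfy a uniform logarithmic Sobolev inequality, and for which every constant holding time leads to escape with positive probability.*

**Remark 1.** Since $\tau_h\le t_{h+1}\le h\max_{j\le h}\tau_j$, the conditions can be written in terms of the dimension at time $t$. Condition $(S_1)$ is $\int_0^\infty r^{-h_t}dt=\infty$. Conditions $(S_2)$ and $(S_3)$ are respectively
$$\liminf_{t\to\infty}\Big(h_t-\frac{\log\log t}{\log r}\Big)=-\infty,\qquad\liminf_{t\to\infty}\Big(h_t-\frac{\log\log\log t}{\log r}\Big)=-\infty .$$

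**Remark 2.** The failure is caused by passing through the lower levels. For any $Q\in\mathcal Q_p$, the free energy $\mathcal F_h(\mu_h)$ is bounded in $h$. By (6) and (9), the diffusion (3) started from the prior $\mu_h$ converges to $\nu_h$ in total variation, uniformly in $h$.

**Remark 3.** The examples arise from an observation model. Up to an additive constant, (19) is the negative log-likelihood of the value 0 for the single smooth sensor $(2+2Q)^{1/2}$ in standard Gaussian noise. This sensor has polynomial growth but is not a polynomial. Our results do not determine the thresholds for the smaller class of polynomial sensors of degree three or more.
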